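# When Is a Counter Simulation a Bisimulation? Undecidability, Complexity and Cutoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghilardi and Pagani use quantifier elimination to compute the best counter simulation of a parameterized system, specified in a fragment of higher order logic. Showing that this simulation is a bisimulation is left to a manual argument. We prove that this task is undecidable in their fragment, even with one Boolean array, its two counters and one integer array. The reduction compares the integer array with a *hidden* cardinality, one that depends on the next state and is not recorded by a variable. If no atom makes such a comparison, as in the input language of their tool, the problem is coNEXP-complete. The least number of processes exposing a failure is then doubly exponential in the worst case. If there are neither integer arrays nor hidden cardinalities, this number becomes singly exponential, but the problem remains coNEXP-complete.

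## 1 Introduction

This paper determines how far the method of counter simulations of Ghilardi and Pagani [1] can be extended to recognize bisimulations.

The method starts from a specification of $N$ identical processes, whose local data are kept in arrays. The user adds counters for definable sets of processes. The arrays are then eliminated, leaving the best simulation over the integer variables. A safety proof for this counter system is valid for the original system, but a counterexample may be spurious.

If the projection onto the integer variables is a bisimulation, we call the specification *exact*. Counterexamples are then real, and branching time properties transfer in both directions. Section 5 of [1] remarks that exactness can sometimes be proved for a maximum choice of counters, but only offline.

One might expect this proof to be automatic too. Exactness concerns single transitions and involves no reachability question. Compared with the elimination theorem of [1], it needs just one more alternation of array quantifiers. We show that this alternation cannot be eliminated in general, and we determine its cost in a large class where it can.

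### 1.1 A classification in four cases

Two features of a specification matter. One is the presence of integer valued (*arithmetic*) arrays. The other is the presence of *hidden terms*: cardinality terms in the transition formula that mention the next state and are not equated to an integer variable.

The table gives the complexity of exactness and the *cutoff*. The latter is the least $N$ at which exactness fails, in the worst case over inexact specifications of size at most $L$.

| | no hidden terms | hidden terms allowed |
|---|---|---|
| **enumerated arrays only** | coNEXP-complete; cutoff $2^{L^{\Theta(1)}}$ | coNEXP-complete; cutoff $2^{2^{L^{\Theta(1)}}}$ |
| **arithmetic arrays allowed** | coNEXP-complete; cutoff $2^{2^{L^{\Theta(1)}}}$ | undecidable; no computable cutoff |

The lower left case contains the input language of the tool ARCA_SIM, as described in [1]. The coNEXP and doubly exponential upper bounds hold even when both features are present, provided they never meet in one atom. Undecidability needs only one arithmetic array and one hidden term, and it holds for a maximum choice of counters.

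Section 2 fixes the definitions and Section 3 proves the upper bounds. Section 4 constructs the undecidable example, and Section 5 proves the remaining lower bounds. Section 6 discusses the results and earlier work.

## 2 System Specifications and Exactness

We recall the fragment of [1, Theorem 1]. Processes form a finite set of cardinality $N\ge1$. There are integer variables $z$, *enumerated arrays* $a$ with values in finite sorts, and *arithmetic arrays* $x$ with values in $\mathbb Z$. Arrays are indexed by processes. We treat parameters other than $N$ as integer variables that never change.

A *data formula* in $i$ is a Boolean combination of equalities between enumerated entries $a(i)$ and constants, or between two such entries. A *cardinality term* is $\sharp\{j\mid\psi(j)\}$, where $\psi$ is a data formula in $j$. An *arithmetic atom* is a linear equality, inequality or congruence with constant modulus. It may involve $N$, integer variables, entries $x(i)$ and cardinality terms.

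**Definition 1.** A *specification* consists of an invariant $\Phi$, an initial formula $\iota$ and a transition formula $\tau$, the last also using primed variables. Each is a disjunction of formulae $\forall i\,\phi(i)$, where $\phi$ is a Boolean combination of data formulae in $i$ and arithmetic atoms. It is assumed that $\iota\models\Phi$ and $\Phi\wedge\tau\models\Phi'$.

We freely move conjuncts under $\forall i$. The size $L$ is measured with numerals in binary and enumerated sorts listed explicitly. In upper bounds, *exponential* means at most $2^{L^{O(1)}}$.

A *counter* is an integer variable defined by an equation $z_r=\sharp\{j\mid\psi_r(j)\}$. We write $\delta$ for the conjunction of these equations. In our examples $\delta$ is part of $\Phi$, so exactness never fails merely because a state has incorrect counter values. A *maximum choice* has one counter for each valuation of the enumerated arrays.

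A *state* $w$ consists of a value of $N$ and an assignment satisfying $\Phi$. Its projection is $\pi(w)=(N,z)$. The best counter simulation of [1] has as states, initial states and transitions the projections of the original ones. Its transition formula is
$$\tau_0(N,z,z')\;\equiv\;\exists a,x,a',x'\,(\Phi\wedge\tau).$$

**Definition 2.** A specification is *exact at $N$* if the following hold for all states $w,u$ with $N$ processes and $\pi(w)=\pi(u)$.

- **(E1)** If $u$ is initial, so is $w$.
- **(E2)** For every transition $u\to u'$ there is a transition $w\to w'$ with $\pi(w')=\pi(u')$.

It is *exact* if it is exact at every $N$.

Exactness says precisely that $\pi$ is a bisimulation in the sense of [1, Definition 1]. Exactness at a given $N$ is a Presburger sentence, so it is decidable.

Here is an easy sufficient condition. Suppose that the choice of counters is maximum and that $\iota,\tau$ mention no unprimed arithmetic array. Then the enumerated parts of $w$ and $u$ differ by a permutation of the processes, and exactness follows. This covers the One-Third example of [1], once $\delta$ is added to its invariant.

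**Definition 3.** A cardinality term $c$ of $\tau$ is *declared* if, for some primed or unprimed integer variable $v$, the equation $v=c$ is a conjunct of every disjunct of $\tau$. It is *hidden* if it contains a primed array and is not declared. A specification is *separated* if no atom of $\tau$ contains both a hidden term and an arithmetic array.

For the upper bounds of Section 3 it suffices to treat (E2). Indeed, (E1) is (E2) for the specification whose transition formula says that $\iota$ holds and nothing changes. This specification has polynomial size, the same arrays and no hidden terms.

Finally, define
$$\mathrm{Blk}(N,z,z')\;\equiv\;\exists a,x\,(\Phi\wedge\neg\exists a',x'\,\tau).$$
This says that some state over $(N,z)$ is *blocked* from moving to $z'$. Condition (E2) fails at $N$ if and only if $\mathrm{Blk}\wedge\tau_0$ holds for some $z,z'$.

## 3 Blocked Transitions and Quantifier Elimination

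All norms are maximum norms. We use four known results.

- **(T1)** Vectors of $\mathbb R^m$ with norm at most $\Delta$ and sum zero can be ordered so that all partial sums have norm at most $m\Delta$. This is the Steinitz lemma [6].
- **(T2)** Let $X\subseteq\mathbb Z^D$ consist of vectors of norm at most $M$. Every nonnegative integer combination of $X$ is such a combination of at most $2D\log_2(4DM)$ elements of $X$ [7].
- **(T3)** From an existential Presburger formula one can compute, in exponential time, an equivalent quantifier-free formula with congruences [8].
- **(T4)** A satisfiable existential Presburger formula has a solution of polynomial bit length, so satisfiability is in NP [9].

### 3.1 Transitions as sums of sets

Fix a separated specification. Let $Q$ be the set of valuations of the enumerated arrays at one process; its size is exponential. In a state $w$, process $i$ has local state $p_i=(q_i,x_i)$, with $q_i\in Q$.

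Let $\beta$ list $N$ and the cardinality terms of $\Phi,\tau$ that contain no primed array. Let $y$ list the other cardinality terms of $\tau$. For suitable 0/1 vectors $b(q)$ and $c(q,q')$,
$$\beta=\sum_i b(q_i),\qquad y=\sum_i c(q_i,q_i').$$
Put $g=(z,z',\beta)$. This tuple is determined by $w$ and $z'$.

Replace each declared term of $y$ by its variable, and set its defining equation aside. Call the atoms that still contain $y$ *global*. By separation, they contain no arithmetic array.

A *mode* $\mu$ consists of a disjunct of $\tau$ and a *status* for each global atom. The status of a comparison is the sign of the difference of its two sides. The status of a congruence is the residue of that difference. There are $2^{O(L)}$ modes, and at most $L$ if there are no hidden terms.

Each status is an equation with nonnegative slack variables. For example, $e>0$ becomes $e-s=1$, and $e\equiv_n r$ becomes $e-ns+ns'=r$. Together with the equations set aside, the statuses of a mode give a system
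$$A_\mu y+B_\mu s=h_\mu(g),\qquad s\in\mathbb N^\ell,$$
with $m$ rows, where $h_\mu$ is affine. After padding, $m\ge1$ and $\ell$ are independent of $\mu$ and are $O(L)$. All coefficients are integers of magnitude $2^{O(L)}$. Without hidden terms we take $\ell=0$.

Let $\phi_\mu$ be the body of the chosen disjunct, with global atoms replaced by their truth values. Define
$$T_\mu((q,x),g)=\{A_\mu c(q,q')\mid q'\in Q,\ \exists x'\,\phi_\mu(q,x,q',x',g)\}.$$
Then $w$ has a successor with integer part $z'$ if and only if, for some $\mu$,
$$h_\mu(g)\in T_\mu(p_1,g)+\dots+T_\mu(p_N,g)+B_\mu\mathbb N^\ell. \tag{1}$$

Indeed, a successor determines a mode for which (1) holds. Conversely, (1) supplies values $q_i',x_i'$ for every process. The resulting $y$ has the assumed statuses and satisfies the defining equations. Hence $\tau$ holds, and $\Phi'$ follows by invariance.

Fix an integer $\Delta\ge1$ of magnitude $2^{O(L)}$ that bounds the norms of the vectors $A_\mu c(q,q')$, of their differences, and of the columns of $B_\mu$.

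### 3.2 Certificates for blocked transitions

We need short certificates that (1) fails, although $N$ is unbounded and the sets may all differ.

**Lemma 1.** *Let $T_1,\dots,T_N\subseteq\mathbb Z^m$ be finite and nonempty, and let $B$ be an integer $m\times\ell$ matrix. Suppose that the differences within each $T_i$ and the columns of $B$ have norm at most $\Delta$. For each $h\in\mathbb Z^m$, at least one of the following holds.*

*(a) Some $\lambda\in\mathbb Z^m$ with $\|\lambda\|\le(m\Delta)^m$ satisfies $\lambda B\le0$ and $\lambda h>\sum_i\max\lambda T_i$.*

*(b) We have $h=\sum_i t_i+Bs+\rho$, where $t_i\in T_i$, $s\in\mathbb N^\ell$ and $\|\rho\|\le m\Delta$.*

*Proof.* Let $P=\sum_i\operatorname{conv}T_i+B\mathbb R_{\ge0}^\ell$. If $h\in P$, take a basic solution of
$$\sum_{t\in T_i}f_{it}=1\quad(1\le i\le N),\qquad \sum_{i,t}f_{it}t+B\sigma=h,\qquad f,\sigma\ge0.$$
It has at most $N+m$ positive entries. Choose $t_i$ with $f_{it_i}>0$, and put $s=\lfloor\sigma\rfloor$. The remainder
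$$\rho=\sum_{i,t}f_{it}(t-t_i)+B(\sigma-s)$$
is a sum of at most $m$ nonzero vectors, each of norm at most $\Delta$. This gives (b).

If $h\notin P$, some real $\lambda_0$ satisfies $\lambda_0B\le0$ and $\lambda_0h>\sum_i\max\lambda_0T_i$. Consider the cone
$$C=\{\lambda\mid \lambda d\ge0\text{ for all }d\in\{-\Delta,\dots,\Delta\}^m\text{ with }\lambda_0d\ge0\}.$$
It contains $\lambda_0$, and it is pointed because it constrains the sign of every coordinate. Every $\lambda\in C$ satisfies $\lambda B\le0$. Moreover, a maximizer of $\lambda_0$ on $T_i$ also maximizes $\lambda$.

Thus $\lambda h-\sum_i\max\lambda T_i$ is linear on $C$, and so it is positive on some extreme ray. By Cramer's rule, this ray contains a nonzero integer vector of norm at most $(m\Delta)^m$. ∎

**Lemma 2.** *Suppose that a finite family of vectors in $\mathbb Z^m$, each of norm at most $\Delta$, has sum $\rho$ with $\|\rho\|\le m\Delta$. Then some subfamily with at most $K=(4m\Delta+1)^m$ members has sum $\rho$.*

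*Proof.* Add $m$ integer vectors of norm at most $\Delta$ with sum $-\rho$. Order the enlarged family by (T1), then delete the added vectors. All partial sums now have norm at most $2m\Delta$, so they take at most $K$ values. Repeatedly delete the segment between two equal partial sums. ∎

Suppose we have a representation as in (b). A *repair* is a list of at most $K$ vectors with sum $\rho$, each of one of these kinds:

- a vector of $T_i-t_i$, *charged* to $i$, where no $i$ is charged twice;
- a column $B_r$ of $B$;
- the vector $-B_r$, used at most $s_r$ times.

Then
$$h\in\sum_iT_i+B\mathbb N^\ell\quad\Longleftrightarrow\quad\text{a repair exists.} \tag{2}$$
A repair clearly gives membership. Conversely, if $h=\sum_it_i'+Bs'$, then $\rho=\sum_i(t_i'-t_i)+B(s'-s)$. Expand the last term into signed columns and apply Lemma 2. Note that the existence of a repair depends on $s$ only through the coordinatewise minimum $\min(s,K)$.

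**Theorem 1.** *For separated specifications, $\mathrm{Blk}$ is effectively Presburger definable, and exactness is in coNEXP. An inexact separated specification of size $L$ is inexact at some $N\le2^{2^{L^{O(1)}}}$.*

*Proof.* We express $\mathrm{Blk}$ as a finite disjunction of existential formulae of exponential size, indexed by objects that we call skeletons.

**Skeletons.** A skeleton has between $1$ and $n_0$ *slots*, where $n_0$ is a computable exponential bound obtained below. Each slot $r$ is marked or unmarked. It carries a value $q_r\in Q$ and, for each mode, a set
$$T_{\mu r}\subseteq\{A_\mu c(q_r,q')\mid q'\in Q\}.$$
For each mode, the skeleton also carries a certificate of one of three kinds. In the last two kinds, all the sets $T_{\mu r}$ must be nonempty.

- **(0)** A slot $r$ with $T_{\mu r}=\emptyset$.
- **(a)** An integer vector $\lambda_\mu$ with $\|\lambda_\mu\|\le(m\Delta)^m$ and $\lambda_\mu B_\mu\le0$.
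- **(b)** Elements $t_{\mu r}\in T_{\mu r}$, an integer vector $\rho_\mu$ with $\|\rho_\mu\|\le m\Delta$, and $\bar s_\mu\in\{0,\dots,K\}^\ell$.

In kind (b), say that slot $r$ *offers* the vectors of $T_{\mu r}-t_{\mu r}$. We require:

- **(b1)** Every vector offered by an unmarked slot is offered by at least $K$ marked slots.
- **(b2)** The marked slots, with slack $\bar s_\mu$, admit no repair of $\rho_\mu$.

A skeleton has exponential size and can be checked in exponential time. For (b2), use dynamic programming over the marked slots and the columns. It records the number of vectors used and their sum, which has at most $(2K\Delta+1)^m$ possible values.

**The formula of a skeleton.** The formula $\Psi(N,z,z')$ asserts the existence of $\beta$, array values $x_r$, multiplicities $\nu_r$ and slacks $s_\mu\ge0$ such that:

1. All $\nu_r\ge1$, marked slots have $\nu_r=1$, and $\beta=\sum_r\nu_rb(q_r)$, with first coordinate $N$.
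2. The assignment with $\nu_r$ processes in local state $(q_r,x_r)$, for each $r$, satisfies $\Phi$.
3. We have $\neg\exists x'\,\phi_\mu(q_r,x_r,q',x',g)$ whenever $A_\mu c(q_r,q')\notin T_{\mu r}$.
4. For each mode of kind (a), $\lambda_\mu h_\mu(g)>\sum_r\nu_r\max\lambda_\mu T_{\mu r}$.
5. For each mode of kind (b), $h_\mu(g)=\sum_r\nu_rt_{\mu r}+B_\mu s_\mu+\rho_\mu$ and $\min(s_\mu,K)=\bar s_\mu$.

In item 2, the quantifier $\forall i$ becomes a conjunction over slots. Item 3 consists of exponentially many negated existential formulae, each of polynomial size. We apply (T3) to each of them separately. This makes $\Psi$ an existential Presburger formula, computable from the skeleton in exponential time.

**Soundness.** A solution of $\Psi$ defines a state. We show that (1) fails for every mode. By item 3, it suffices to show this with the sets $T_{\mu r}$ in place of the actual sets. For kinds (0) and (a) this is immediate.

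For kind (b), suppose there is a repair. Take a vector charged to a process from an unmarked slot. By (b1), at least $K$ marked slots offer this vector, and the repair has at most $K-1$ other vectors. We can therefore move the charge to an unused marked slot. Repeating this contradicts (b2). So (1) fails by (2), and $\Psi$ implies $\mathrm{Blk}$.

**Completeness.** Let $w$ be a state with no successor over $z'$, and put $T_{\mu i}=T_\mu(p_i,g)$. If some $T_{\mu i}$ is empty, give $\mu$ kind (0) and mark one such process. Otherwise apply Lemma 1 to obtain data of kind (a) or (b).

For each mode of kind (b) and each $d\in\{-\Delta,\dots,\Delta\}^m$, mark $K$ processes offering $d$, or all of them if there are fewer. In total, at most exponentially many processes are marked.

Give each unmarked process $i$ a *tag*, the vector listing

- $b(q_i)$,
- $\max\lambda_\mu T_{\mu i}$ for each mode of kind (a), and
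- $t_{\mu i}$ for each mode of kind (b).

Tags have exponential dimension and exponential norm. By (T2), their sum is a positive integer combination of at most exponentially many of them. Keep one unmarked process for each tag in this combination, with its coefficient as multiplicity. Keep every marked process with multiplicity one. These are the slots, and the two bounds just given define $n_0$.

Put $\bar s_\mu=\min(s_\mu,K)$. The marking rule gives (b1). Condition (b2) holds because a repair using marked processes would give $w$ a successor over $z'$.

The sum of the tags is unchanged. Hence $\beta$ and $g$ are unchanged, and items 1, 4 and 5 hold. Items 2 and 3 hold because $g$ is unchanged and only local states of $w$ are used. Thus $(N,z,z')$ satisfies $\Psi$. This proves that $\mathrm{Blk}$ is the disjunction of the formulae $\Psi$.

**Decision procedure.** The relation $\tau_0$ also has an existential formula of exponential size. Use one count for each pair $(q,q')$, and one tuple $(x,x')$ for each pair whose count is positive. This is correct because processes with the same pair can share their arithmetic values.

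To refute (E2), guess a skeleton and a solution of $\Psi\wedge\tau_0$. By (T4), exponentially many bits suffice. This gives both the complexity bound and the bound on $N$. ∎

When both features are absent, a small counterexample can be obtained by deleting processes.

**Theorem 2.** *An inexact specification of size $L$, with no arithmetic arrays and no hidden terms, is inexact at some $N\le2^{L^{O(1)}}$.*

*Proof.* Let $w$ and $u\to u'$ violate (E2), on a common set of processes. Compute $g$ from $w$ and the integer part $z'$ of $u'$. There are at most $L$ modes, and $\ell=0$. Record the following true facts:

- $N\ge1$;
- the status of every arithmetic atom of $\Phi$ at $w$ and at $u$, of $\tau$ at $(u,u')$, and of each $\phi_\mu$ at $g$;
- for each mode, either that at least one set $T_\mu(p_i,g)$ is empty, or the strict inequality of Lemma 1(a), or the equation of Lemma 1(b).

Hold the sets and the vectors $\lambda,t_i,\rho$ fixed. Each fact is then linear in $z,z'$ and in sums, over the processes, of constants attached to them.

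Introduce slack variables, and write each coordinate of $z,z'$ as a difference of natural numbers. The facts become one vector equation
$$\sum_{i=1}^N v_i+\sum_r\sigma_re_r=v,\qquad\sigma_r\in\mathbb N.$$
It has $O(L^2)$ rows, and the integer vectors $v_i,e_r,v$ have exponential norm.

Regard $\sigma_re_r$ as $\sigma_r$ copies of $e_r$, and apply Lemma 2 with this dimension and norm bound. We obtain a set $I$ of at most exponentially many processes, and new values of $z,z'$, for which all the recorded facts remain true.

Restrict $w,u,u'$ to $I$ and use these new values. Every arithmetic atom keeps its truth value. So the restrictions of $w$ and $u$ are states with equal projections, and the restriction of $u\to u'$ is a transition. The sets $T_\mu(p_i,g)$, for $i\in I$, are unchanged.

A mode with an empty set or a separating inequality still violates (1). In the remaining case, (1) would give $\sum_{i\in I}t_i+\rho=\sum_{i\in I}t_i'$ with $t_i'\in T_\mu(p_i,g)$. Adding $t_i$ for $i\notin I$ would prove (1) for the original state, a contradiction. Hence (E2) fails at $|I|$. ∎

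## 4 An Undecidable Example

We now let a hidden term meet an arithmetic array. The hidden term acts as a position chosen by the transition. A state without successors must then satisfy a condition at every position.

**Theorem 3.** *Exactness is $\Pi^0_1$-complete. This holds even for specifications whose variables are one Boolean array, its two counters and one arithmetic array that never changes, and which have one hidden term. This class has no computable cutoff, and it contains a specification for which $\mathrm{Blk}$ is not Presburger definable.*

*Proof.* Membership in $\Pi^0_1$ follows from decidability at each $N$. For hardness, take a deterministic Turing machine started on a blank one-way infinite tape. Assume that it never moves off the left end and that a halted head stays in place.

**Step (1): computations as words.** Let $\Gamma$ consist of the tape symbols, the pairs (control state, tape symbol) and a wall symbol $\star$. Identify $\Gamma$ with $\{0,\dots,\gamma-1\}$. Let $f:\Gamma^3\to\Gamma$ give the next content of a cell from its own content and those of its neighbours. Walls remain walls, and a head that moves onto a wall disappears.

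For $s\ge2$, define a sequence $\sigma$ as follows. Put $\sigma_0=\sigma_s=\star$, let $\sigma_1$ be the initial head on a blank, and let $\sigma_e$ be blank for $1<e<s$. For $e\ge0$, put
$$\sigma_{e+s+1}=f(\sigma_e,\sigma_{e+1},\sigma_{e+2}).$$
This sequence lists the successive configurations on $s-1$ cells. The machine halts if and only if, for some $s$, the sequence contains a halted head.

**Step (2): the specification.** Use a Boolean array $F$, an arithmetic array $X$, and the counters $z_b=\sharp\{j\mid F(j)=b\}$ for $b=0,1$. Abbreviate
$$n=z_0,\qquad s=z_1-z_0,\qquad y=\sharp\{j\mid F(j)=0\wedge F'(j)=1\}.$$
Let $\Phi$ and $\iota$ both be $\delta\wedge n\ge1\wedge s\ge2$.

Say that process $i$ *holds* symbol $t$ at position $e$ if $F(i)=0$ and $X(i)=\gamma e+t$. Define
$$\mathrm{Out}(e,t)\equiv\forall i\,(F(i)=1\vee X(i)\ne\gamma e+t),\qquad
\mathrm{Only}(e,t)\equiv\bigwedge_{t'\ne t}\mathrm{Out}(e,t').$$
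Each disjunct of $\tau$ is the conjunction of
$$\delta\wedge\delta'\wedge z'=z\wedge\forall i\,X'(i)=X(i)$$
with one of the following *faults*.

1. $y<n\wedge\bigwedge_t\mathrm{Out}(y,t)$.
2. $y<n\wedge y\le s\wedge\mathrm{Out}(y,\sigma_y)$. This stands for four faults, according to whether $y=0$, $y=1$, $1<y<s$ or $y=s$.
3. For each $t_0,t_1,t_2\in\Gamma$,
$$y+s+1<n\wedge\bigwedge_{r=0}^2\mathrm{Only}(y+r,t_r)\wedge\mathrm{Out}(y+s+1,f(t_0,t_1,t_2)).$$
4. The conjunction of $\mathrm{Out}(n-1,t)$ over all halted heads $t$.

This is a specification in the sense of Definition 1, and $y$ is its only hidden term.

**Step (3): states without successors.** Since $z_1\ge z_0$, we can choose $F'$ to preserve the counters while giving $y$ any value in $\{0,\dots,n\}$. So a state has no successor exactly when every fault is false for all these values.

In such a state, the absence of fault 1 means that each of the $n$ positions $0,\dots,n-1$ is held. Only $n$ processes have $F(i)=0$, and each holds one symbol at one position. Hence each of these positions carries exactly one symbol, and $\mathrm{Only}(e,t)$ says that this symbol is $t$.

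The absence of faults 2 and 3 now forces the word to be $\sigma_0\dots\sigma_{n-1}$. The absence of fault 4 makes $\sigma_{n-1}$ a halted head. Conversely, a state holding such a word has no fault. Therefore some state over $(n,s)$ has no successor if and only if $\sigma_{n-1}$ is a halted head.

**Step (4): exactness.** Condition (E1) holds because $\iota=\Phi$. Every transition preserves the projection. Over every projected state there is a state with a successor: set $X(i)=-1$ for all $i$ and use fault 1. So the specification is exact if and only if every state has a successor, that is, if and only if the machine does not halt.

A computable cutoff would make exactness decidable, so none exists.

Finally, take a machine that is halted from the start. Then $\sigma_e$ is a halted head exactly when $e\equiv1\pmod s$. On projected states, $\mathrm{Blk}(N,z,z)$ therefore says that $s$ divides $n-2$. If this were Presburger definable, the composite numbers would be too, but they are not ultimately periodic. ∎

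## 5 Lower Bounds for the Decidable Cases

We first show that the complexity bound of Theorem 1 is attained in the smallest of the four classes.

**Theorem 4.** *Exactness is coNEXP-hard for specifications with Boolean arrays only and no hidden terms.*

*Proof.* The following problem is NEXP-complete [14]. We are given tiles, horizontal and vertical compatibility relations, a corner tile, and $M\ge2$ in binary. We ask whether the $M\times M$ grid has a tiling with the given tile at the origin.

Encode triples (row, column, tile) by strings of $n$ bits. Let $\mathrm{legal}(e)$ say that $e$ encodes such a triple and respects the condition at the origin. Let $\mathrm{clash}(e,e')$ say that the two positions coincide, or are adjacent with incompatible tiles. Both are propositional formulae of polynomial size.

Use two $n$-tuples $E,C$ of Boolean arrays and a pair $R$ of Boolean arrays. There are $n+2$ counters, counting the ones in each array of $C$ and $R$. Put
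$$\Phi\equiv\iota\equiv\delta\wedge N=M^2\wedge\forall i\,\mathrm{legal}(E(i)).$$
The transition formula asserts $\delta\wedge\delta'$, leaves $E$ unchanged, and requires every primed counter to equal $1$. It also requires each process to satisfy one of three cases:

- $R'(i)=(0,0)$ and $C'(i)$ is zero;
- $R'(i)=(1,0)$ and $\mathrm{clash}(E(i),C'(i))$;
- $R'(i)=(0,1)$ and $C'(i)$ is the bitwise complement of $E(i)$.

The counters of $R'$ force exactly one process $i$ into the second case and exactly one process $j\ne i$ into the third. The counters of $C'$ then all equal $1$ if and only if $C'(i)=E(j)$.

Thus a state has a successor exactly when two distinct processes clash, and all successors have the same projection. Since there are $M^2$ processes, the states without a clash describe exactly the tilings.

If there is no tiling, every state has a successor and the specification is exact. If there is a tiling, compare a state describing it with a state in which all processes have the same legal value of $E$. Let $C$ and $R$ be zero in both. The projections agree, and only the second state has a successor. ∎

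Next, either feature alone raises the cutoff to a double exponential. The formula used below follows Haase's use of succinct divisibility tests [11].

**Theorem 5.** *For each $n\ge3$ there are two inexact specifications of size polynomial in $n$ that are exact at every $N<2^{2^n-1}$. The first has only Boolean arrays. The second has only arithmetic arrays and no cardinality terms.*

*Proof.* Let $\chi$ be the conjunction of
$$p_0=m_0=0,\qquad N=m_n+r,\qquad 0<r<p_n$$
and, for $0\le j<n$,
$$(p_{j+1}=2p_j\wedge m_{j+1}=2m_j)\ \vee\ (p_{j+1}=2p_j+1\wedge m_{j+1}=2m_j+d).$$
These conditions choose the binary digits of a number $p_n<2^n$ and force $m_n=p_nd$. Hence $\chi$ has an integer solution if and only if $N$ is not a multiple of
$$\Lambda=\operatorname{lcm}(1,\dots,2^n-1).$$
If $N\ge3$, the least non-divisor of $N$ is below $N$. So whenever a solution exists, there is one with all unknowns in $[0,N]$.

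Use no integer variables, let $\Phi$ and $\iota$ be $N\ge3$, and put
$$\tau\equiv\forall i\,(F(i)=1\vee\chi).$$
In the first specification, $F$ is Boolean, and each unknown of $\chi$ is replaced by $\sharp\{j\mid Y'(j)=1\}$ for its own Boolean array $Y$. In the second, $F$ is arithmetic, and each unknown is replaced by $Y'(i)$ for its own arithmetic array $Y$.

All states with the same $N$ have the same projection. If $\Lambda$ does not divide $N$, they all have successors. If $\Lambda$ divides $N$, a state with $F$ constantly $1$ has a successor, while a state with $F$ constantly $0$ has none.

Exactness therefore first fails at $\Lambda$. Finally, $\operatorname{lcm}(1,\dots,t)\ge2^t$ for $t\ge7$ [13]. ∎

The singly exponential cutoff arises even when the system never reads its counters. Call a specification *guard-free* if its variables are enumerated arrays and counters, and
$$\Phi\equiv\delta\wedge\forall i\,\theta_0,\qquad \iota\equiv\delta\wedge\forall i\,\theta_1,\qquad \tau\equiv\delta\wedge\delta'\wedge\forall i\,\theta_2$$
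for data formulae $\theta_0,\theta_1,\theta_2$. With $k$ counters, the cutoff is then $k^{\Theta(k)}$, however many local states are allowed.

**Proposition 1.** *An inexact guard-free specification with $k$ counters is inexact at some $N\le(2k+1)^k$. There are inexact guard-free specifications with $k$ counters and size polynomial in $k$ that are exact at all $N<k^{(1/2-o(1))k}$.*

*Proof.* Let $\pi(w)=\pi(u)$. For each process, subtract its contribution to the counters in $u$ from its contribution in $w$. These vectors lie in $\{-1,0,1\}^k$ and sum to zero.

By (T1) and the pigeonhole principle, some nonempty set of at most $(2k+1)^k$ of them sums to zero. Repeating this partitions the processes into blocks of at most that size, on each of which $w$ and $u$ have equal counters.

In a guard-free specification, states, initial states and transitions are preserved under restriction and disjoint union, with counters recomputed. So exactness at all the block sizes gives (E1) and (E2) for $w,u$. This proves the upper bound.

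Alon and Vu [12] construct invertible 0/1 matrices $U$ of order $k$ whose inverse has an entry of absolute value $H=k^{(1/2-o(1))k}$. Choose a unit vector $e$ with $\|U^{-1}e\|\ge H$.

Take as local states the columns of $U$, the vector $e$ and the zero vector. Counter $r$ counts the processes whose local state has a $1$ in coordinate $r$. Put $\Phi\equiv\iota\equiv\delta$. In a transition, processes at $e$ stay there and all others move to zero.

Consider two states with equal projections. Let $(v,v_e,v_0)$ be the difference of their vectors of local state multiplicities. Then
$$Uv+v_ee=0,\qquad \textstyle\sum_rv_r+v_e+v_0=0.$$
A nonzero integer solution has $v_e\ne0$, hence $\|v\|\ge H$. For $N<H$, states with equal projections therefore differ by a permutation, and the specification is exact at $N$.

On the other hand, there is an integer solution with $v_e=\det U$. Its positive and negative parts define states with equal projections and different numbers of processes at $e$. Their unique successors have different counters. ∎

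Theorems 1–5 and Proposition 1 together establish every entry of the table in Section 1.1.

## 6 Conclusions

The elimination theorem of [1] cannot be extended, on its whole fragment, to the alternation needed for bisimulation. It does extend to separated specifications. In particular, the offline exactness argument can in principle be automated for the input language of ARCA_SIM. We have not implemented the procedure. Our hardness proof for Boolean arrays tests primed counters, and we leave open the complexity when enumerated arrays are used with guards on current counters only.

We end with related work. The journal paper [2] develops further elimination procedures for projections and for pre- and post-images, and [3] decides satisfiability for fragments of arrays with cardinality constraints. For enumerated arrays alone, decidability of exactness already follows from that of Boolean algebra with Presburger arithmetic [4]. To our knowledge, the complexity and cutoff results and the undecidability theorem are new.

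Paper [17] develops the distinction between abstract transitions available from some concrete state and those available from all of them. Condition (E2) says that the two kinds coincide. Papers [18] and [19] obtain precise counter abstractions for particular classes of protocols. Our problem instead takes the specification and its counters as input.

Papers [15] and [16] prove undecidability for richer array fragments and for Presburger arithmetic with a unary predicate. The coding of a computation by a word and a shift is standard in this area. Here the indices carry no arithmetic, and a formula inspects one process at a time. The counting argument in Step (3) is what turns the array into a word.

Papers [8] and [11] supply the arithmetic background: the $\forall^*\exists^*$ fragment of Presburger arithmetic is coNEXP-complete. Theorem 1 attains the same bound with unboundedly many processes. Its rounding step is the Shapley–Folkman argument [20], and the use of the Steinitz lemma for integer feasibility follows [10]. The integer Carathéodory bound was applied to cardinality constraints in [5]. We combine these tools with a marking argument, so that the absence of a successor is preserved when processes are duplicated.
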